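\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\Pp}{P^{\perp}}

\title{Structured backward stability of Krylov--type methods by two--level orthogonality, with extended precision on the second level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Krylov--type method uses its large coefficient matrices only in products and in solves with linear combinations of them, and it uses the resulting vectors only in linear combinations and inner products.
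We show that every such method has a backward stable two--level orthogonal implementation, provided that its linear systems are not numerically singular and that the small coordinate arrays of the second level are handled exactly.
All operations with long vectors are done in working precision.
The whole computed run is the exact run for one set of nearby complex data.
Each coefficient is perturbed relative to its own norm, and Hermitian coefficients remain Hermitian.
The price is iterative refinement of each solve and the storage of all long vectors.
Exact arithmetic is not needed for computing the span of $k$ moments of a polynomial, nonlinear or parametric system with $m$ terms.
There, the second level has polynomial cost and needs $O(k\log(m/(\gamma\epsilon)))$ bits of the scalar data, where $\epsilon$ is the accuracy of the long operations and $\gamma>0$ measures the nondegeneracy of the scalar functions.
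We also show that on the order of $k\log(1/\epsilon)$ bits are necessary in the worst case.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given matrices $M,D,K\in\C^{n\times n}$, with $M$ nonsingular, and vectors $r_{-1},r_0\in\C^n$, the recurrence
\begin{equation}\label{eq:recurrence}
Mr_i+Dr_{i-1}+Kr_{i-2}=0,\qquad i=1,\ldots,k-1,
\end{equation}
generates the \emph{second--order Krylov subspace} $\mathrm{span}\{r_{-1},\ldots,r_{k-1}\}$ of Bai and Su \cite{SOAR}.
This is one example of what we call a \emph{Krylov--type method} for coefficient matrices $M_1,\ldots,M_p\in\C^{n\times n}$.
Such a method receives some starting vectors, and it handles vectors of length $n$ only through
\begin{itemize}
\item linear combinations and inner products, and
\item products and linear solves with linear combinations of the identity, the $M_l$ and the $M_l^*$.
\end{itemize}
Its scalar computations are arbitrary, and each step may depend on all earlier results.
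The class contains the Arnoldi and two--sided Lanczos methods, extended and rational Krylov methods with adaptive poles \cite{Ruhe}, compact methods for polynomial and nonlinear eigenvalue problems \cite{KR,CORK}, and interpolatory model reduction for structured systems \cite{BG,delay}.

Ideally, the output of such a method in floating point arithmetic would be its exact output for matrices $M_l+\Delta M_l$, where $\Delta M_l$ is small relative to $M_l$ and has the same symmetry.
Each product or solve is backward stable by itself, but the perturbation changes from one operation to the next.
The difficulty is to find one perturbation that explains all of them.

This has been achieved for particular methods.
For the Arnoldi and Lanczos methods with full reorthogonalization it is classical \cite{Stewart}, and \cite{CKS} gives a recent extension to Lanczos with compression.
Without reorthogonalization, the Lanczos method is exact for a larger matrix \cite{Chen,Greenbaum}.
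For shift--and--invert Arnoldi, Schr\"oder and Taslaman \cite{ST} obtain a small backward error when a Hessenberg matrix is well conditioned, and they also discuss Hermitian perturbations.
For extended Krylov methods, Lund and Schweitzer \cite{LS} analyze the loss of orthogonality.
For \eqref{eq:recurrence}, Lu, Su and Bai \cite{TOAR} proved that the \emph{two--level orthogonal Arnoldi (TOAR)} method is backward stable for a companion matrix.
Meerbergen and P\'erez \cite{MP}, whose work is our starting point, moved this error onto $M^{-1}D$ and $M^{-1}K$ under conditions on their norms.
They left heavily damped problems open, and their analysis does not address the solves with $M$ or the symmetry of the coefficients.

In this work, we show that two--level orthogonality can give the ideal result for the whole class.
Theorem \ref{thm:main} provides a procedure that answers any adaptive sequence of products and solves consistently with a single structured perturbation, as long as the linear systems are not numerically singular.
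The backward error is of order $\sqrt{k\ell}\,\epsilon$, where $k$ is the number of products and solves, $\ell$ is the number of refinement steps per solve, and $\epsilon$ is the accuracy of one long operation.
The conditioning of the linear systems enters this bound only through $\ell$.
Corollary \ref{cor:stability} states the consequence for Krylov--type methods.
In particular, it covers \eqref{eq:recurrence} for any amount of damping.

The long vectors stay in working precision, but the second level does not, and Corollary \ref{cor:stability} assumes that it is exact.
In Section \ref{sec:precision} we remove this assumption for moment--matching subspaces (Theorem \ref{thm:moments}), and we show that the resulting precision has the optimal order in the worst case (Theorem \ref{thm:lower}).
Our results concern a new implementation, which stores more long vectors than TOAR does.
They make no claim about existing codes.
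The perturbations are complex and dense, even for real or sparse data.

We use the following notation.
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_1$ the vector $1$--norm.
The $i$th largest singular value of $X$ is $\sigma_i(X)$, taken to be zero if $X$ has fewer than $i$ rows.
The column space of $X$ is $\mathrm{span}\{X\}$, and $X^\dagger$ is its pseudoinverse.
We write $e_j$ for the $j$th coordinate vector, $\ii$ for the imaginary unit, and $u$ for the unit roundoff.
A Hermitian matrix is \emph{supported on} a subspace if its range lies in that subspace.
A complex number is called rational if its real and imaginary parts are rational.

\section{Two--level orthogonality and the stability analysis by Meerbergen and P\'erez}\label{sec:model}

The TOAR method applies the Arnoldi process to the companion matrix $\left[\begin{smallmatrix}A&B\\ I&0\end{smallmatrix}\right]$, where $A=-M^{-1}D$ and $B=-M^{-1}K$.
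It stores one orthonormal basis of long vectors, which is the first level, and it represents both halves of every Arnoldi vector by coordinates in that basis, which form the second level.
Let $\mu=\max\{1,\|A\|,\|B\|\}$.
It is shown in \cite{MP} that the computed subspace lies within $O(u)\mu$ of a second--order Krylov subspace of $A+\Delta A$ and $B+\Delta B$, with
\[
\|\Delta A\|=O(u)\mu\quad\mbox{and}\quad\|\Delta B\|=O(u)\mu^2.
\]
After the scaling of Fan, Lin and Van Dooren \cite{FLD}, both bounds are small in the relative sense if $\|A\|^2\approx\|B\|$.

We keep the two levels and dispense with the companion matrix.
It is enough to work with Hermitian matrices $A_1,\ldots,A_m\in\C^{n\times n}$ satisfying $\|A_j\|\le1$.
Indeed, every nonzero coefficient can be written as
\begin{equation}\label{eq:split}
M_l=\|M_l\|\,(A'+\ii A''),\qquad A'=\frac{M_l+M_l^*}{2\|M_l\|},\qquad A''=\frac{M_l-M_l^*}{2\ii\|M_l\|},
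\end{equation}
and we take as $A_1,\ldots,A_m$ the nonzero matrices $A'$ and $A''$ obtained in this way.
Products with $M_l^*$ are therefore assumed to be available.
An upper estimate can replace $\|M_l\|$, here and in the final bounds.
For $c=(c_0,\ldots,c_m)\in\C^{m+1}$, we set
\[
A(c):=c_0I+\sum_{j=1}^mc_jA_j\quad\mbox{and}\quad\kappa(c):=\|c\|_1\,\|A(c)^{-1}\|\ge1.
\]
The same notation is used for other tuples of matrices, always with an unperturbed identity.

The first level holds a growing matrix with orthonormal columns, whose current span we denote by $\cW$.
A vector in $\cW$, or a Hermitian matrix supported on $\cW$, is held on the second level through its coordinates.
Computations with such objects involve no array of length $n$.
The first level offers the following operations, each of which adds at most one column.
\begin{itemize}
\item[(F1)] \emph{Import and export.} For a floating point vector $b$, it returns $\widetilde b\in\cW$ with $\|\widetilde b-b\|\le\epsilon\|b\|$. For $v\in\cW$, it returns a floating point vector within $\epsilon\|v\|$ of $v$.
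\item[(F2)] \emph{Product.} For $q\in\cW$ and an index $j$, it returns $p_j\in\cW$ with $\|p_j-A_jq\|\le\epsilon\|q\|$.
\item[(F3)] \emph{Approximate solve.} For $r\in\cW$ and $c$, it returns $z\in\cW$ with $\|A(c)z-r\|\le\frac{\rho}{2}\|r\|$.
\item[(F4)] \emph{New column.} It appends a unit vector orthogonal to $\cW$.
\end{itemize}
The errors are otherwise arbitrary.
The tolerance $\rho$ may be much larger than $\epsilon$, so iterative solvers are allowed in (F3).

These operations are available in working precision.
As in \cite{Walker}, we store the basis as the leading columns of a product of Householder reflectors, so that the represented basis is exactly orthonormal.
An import is one step of a Householder QR factorization.
An export rounds the coordinates and applies the reflectors.
Operations (F2) and (F3) consist of an export, a floating point product or solve, and an import, and (F4) takes the next column of the product of reflectors.
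With at most $N$ columns, an import or export costs $O(nN)$ flops, and $\epsilon$ is $u$ times a polynomial of low degree in $n$ and $N$ \cite[Lemma 19.3 and Theorem 19.4]{Higham}.
We scale the arguments by powers of two and drop negligible trailing digits of the results.
Apart from that scaling, the coordinates returned by the first level then have $O(\log(N/\epsilon))$ bits.

The method itself never calls (F2) or (F3).
It makes \emph{requests} $(c,v)$, with $v\in\cW$.
An \emph{answer} consists of vectors $x,y_1,\ldots,y_m\in\cW$, which stand for $x=A(c)^{-1}v$ and $y_j=A_jx$.
Products are obtained from the request with $c=(1,0,\ldots,0)$, for which $\kappa(c)=1$ and no linear solver is involved.

\section{Structured backward stability of Krylov--type methods}\label{sec:analysis}

Suppose that $s$ vectors are imported and that at most $k$ requests are made.
Given an integer $\ell\ge1$, the number of refinement steps, and a bound $\kappa\ge1$, we define
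\[
N:=s+k(\ell+1)(m+1)\quad\mbox{and}\quad\eta:=6\sqrt{k\ell}\,\epsilon,
\]
and we assume
\begin{equation}\label{eq:hyp}
N\le n,\qquad 4\kappa\eta\le\rho\le\frac12,\qquad \rho^{\ell}\le\frac{\epsilon}{10^5\,mN^2\kappa^2}.
\end{equation}
The constants have not been optimized.
Our main result is Theorem \ref{thm:main}.
Algorithm 1 is described after Corollary \ref{cor:stability}, and the proof of the theorem closes the section.

\begin{theorem}\label{thm:main}
Let $A_1,\ldots,A_m$ be Hermitian matrices of norm at most one.
Assume {\rm(F1)--(F4)} and \eqref{eq:hyp}, and let $0\le\delta\le\epsilon$.
Let Algorithm 1 answer any sequence of at most $k$ requests $(c,v)$ with $\kappa(c)\le\kappa$, where each request may depend on the earlier answers.
Then, the following statements hold.
\begin{itemize}
\item[\rm(i)] There are Hermitian matrices $\wA_1,\ldots,\wA_m$, the same for all requests, with
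\begin{equation}\label{eq:backward}
\|\wA_j-A_j\|_F\le\eta,\qquad j=1,\ldots,m,
\end{equation}
such that every answer satisfies
\begin{equation}\label{eq:answers}
\|\wA(c)x-v\|\le\delta\|v\|\quad\mbox{and}\quad y_j=\wA_jx,\qquad j=1,\ldots,m.
\end{equation}
\item[\rm(ii)] For every $\delta$, including $\delta=0$, the first level stores at most $N$ columns. It performs at most $k\ell$ approximate solves, at most $k\ell$ products with each $A_j$, and $O(nN^2)$ further flops.
\item[\rm(iii)] The second level works with arrays of order at most $N$. If $\delta>0$, a rational request is answered with a number of second--level bit operations that is polynomial in $N$, $\log(1/\delta)$ and the length of the request.
\end{itemize}
\end{theorem}

For $\delta=0$ the second level uses exact arithmetic, and we do not bound the length of its numbers.

\begin{remark}\label{rem:ell}
Suppose that the solver is backward stable, in the sense that $\|A(c)z-r\|\le\epsilon(\|c\|_1\|z\|+\|r\|)$, and that $\kappa\eta\le1/8$.
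Its residual is then at most $4\kappa\epsilon\|r\|$, so {\rm(F3)} holds with $\rho=4\kappa\eta$.
Let $\kappa=\epsilon^{-a}$, with $0\le a<1$, and fix an integer $\ell>(1+2a)/(1-a)$.
The conditions on $\rho$ in \eqref{eq:hyp} then hold as soon as $1/\epsilon$ exceeds a polynomial in $N$ that depends on $a$ and $\ell$.
For example, $\ell=2$ is admissible for $a<1/4$.
\end{remark}

\begin{corollary}\label{cor:stability}
Consider a Krylov--type method for $M_1,\ldots,M_p$ with $s$ starting vectors and at most $k$ products and solves.
Split the coefficients as in \eqref{eq:split}, import the starting vectors, answer the products and solves by Algorithm 1 with $\delta=0$, and perform all other operations exactly on the second level.
Assume that the hypotheses of Theorem \ref{thm:main} hold.
Then, all scalars and vectors held on the second level are those produced by the exact method for starting vectors with relative errors at most $\epsilon$ and for matrices $M_l+\Delta M_l$ with
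\[
\|\Delta M_l\|\le12\sqrt{k\ell}\,\epsilon\,\|M_l\|,\qquad l=1,\ldots,p.
\]
If $M_l$ is Hermitian or skew--Hermitian, so is $\Delta M_l$.
\end{corollary}
\begin{proof}
Define $M_l+\Delta M_l$ by replacing the nonzero parts in \eqref{eq:split} by the corresponding matrices $\wA_j$.
The bound and the symmetry follow from \eqref{eq:backward}.
Every requested matrix $\wA(c)$ is nonsingular, because $\kappa\eta<1$.
By \eqref{eq:answers}, every product and solve is exact for the perturbed coefficients.
Linear combinations and inner products of coordinates are exact too, because the basis is orthonormal.
By induction on the steps, the two runs coincide.
\end{proof}

Exporting an output vector adds a relative error of at most $\epsilon$.
For the recurrence \eqref{eq:recurrence}, we may take $\kappa=2\|M\|\|M^{-1}\|$.
Thus, the span of the computed vectors is an exact second--order Krylov subspace for small relative perturbations of $M$, $D$ and $K$, whatever their norms are.
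The perturbed problem is Hermitian if the given one is, and no scaling of the eigenvalue parameter is involved.

\begin{remark}
Semidefiniteness can be preserved as well.
If $A_j\succeq0$, we may run the method with $A_j+\eta I$ in place of $A_j$, which changes only the scalars on the second level.
If the modified requests satisfy $\kappa(c)\le\kappa$, the run is exact for $\wA_j+\eta I$.
This matrix is positive semidefinite and lies within $2\eta$ of $A_j$ in the spectral norm.
\end{remark}

The algorithm decides the matrices $\wA_j$ one direction at a time, and it never revises a decision on which an answer depends.
Some of its ingredients are familiar.
The reduction to orthogonal queries is standard in lower bounds for matrix--vector algorithms \cite{SER}.
The update in Lemma \ref{lemma:extend} is the usual Hermitian backward perturbation, as in \cite{Stewart}.
Step 1 resembles Ruhe's choice of a continuation vector \cite{Ruhe}, and Step 2 is iterative refinement \cite{Moler}.
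Refinement alone would need more steps as $\delta$ decreases, and in general it would never reach $\delta=0$.
Steps 3 and 4 end it after at most $\ell$ steps with a zero residual, while keeping the symmetry and all earlier answers.

A \emph{model} $(\cD,H)$ consists of a subspace $\cD\subseteq\cW$ and Hermitian matrices $H_1,\ldots,H_m$, supported on $\cW$, such that $\Pp H_j\Pp=0$.
Here, $P$ is the orthogonal projector onto $\cD$ and $\Pp=I-P$.
The \emph{lift} of the model and its deviation from the data are
\[
\wA_j:=H_j+\Pp A_j\Pp\quad\mbox{and}\quad\Delta_j:=\wA_j-A_j,
\]
and the \emph{error} of the model is $\max_j\|\Delta_j\|_F$.
The lift is used only in the analysis.
By construction,
\begin{equation}\label{eq:model}
H_jd=\wA_jd\quad\mbox{for all }d\in\cD,\qquad\mbox{and}\qquad\Pp\Delta_j\Pp=0.
\end{equation}
The algorithm starts from $\cD=\{0\}$ and $H_j=0$, a model with error zero.

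In the rest of the section we normalize $\|c\|_1=1$, which is only a matter of notation.
From \eqref{eq:hyp} we have $\eta\le\kappa\eta\le1/8$.
Hence, every model with error at most $\eta$ satisfies $\|H_j\|\le3$ and, if $\kappa(c)\le\kappa$,
\begin{equation}\label{eq:two-sided}
\frac{\|d\|}{2\kappa}\le\|H(c)d\|\le\frac98\|d\|\quad\mbox{and}\quad\frac{\|d\|}{2\kappa}\le\|H(c)^*d\|,\qquad\mbox{for all }d\in\cD.
\end{equation}

Lemma \ref{lemma:extend} adds one direction to a model.
It shows that old errors are not amplified in the process.

\begin{lemma}\label{lemma:extend}
Let $(\cD,H)$ be a model.
Let $q\neq0$ and $g_1,\ldots,g_m$ be vectors in $\cW\cap\cD^\perp$ with $\|g_j-\Pp A_jq\|\le\theta\|q\|$.
Define the \emph{extension by $(q,g)$} as
\[
\cD^+=\cD+\mathrm{span}\{q\},\qquad H_j^+=H_j+J_q(g_j),\qquad
J_q(g):=\frac{gq^*+qg^*}{\|q\|^2}-\frac{\mathrm{Re}(q^*g)}{\|q\|^4}\,qq^*.
\]
Then, $(\cD^+,H^+)$ is a model, $H_j^+$ agrees with $H_j$ on $\cD$, and
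\begin{equation}\label{eq:action}
H_j^+q=H_jq+g_j-\ii\,\frac{\mathrm{Im}(q^*g_j)}{\|q\|^2}\,q.
\end{equation}
Moreover, $\|\Delta_j^+-\Delta_j\|_F^2\le2\theta^2$, and the increments $\Delta_j^+-\Delta_j$ of successive extensions are mutually orthogonal in the Frobenius inner product.
\end{lemma}
\begin{proof}
We may assume $\|q\|=1$.
For $g\perp\cD$, the Hermitian matrix $J_q(g)$ vanishes on $\cD$, and its compression to $(\cD^+)^\perp$ is zero.
This gives the first two claims, and \eqref{eq:action} follows by multiplying out.
Expanding $(\Pp-qq^*)A_j(\Pp-qq^*)$, we find that it equals $\Pp A_j\Pp-J_q(\Pp A_jq)$.
Therefore,
\[
\Delta_j^+-\Delta_j=J_q(g_j-\Pp A_jq).
\]
The bound follows from $\|J_q(g)\|_F^2=2\|(I-qq^*)g\|^2+(\mathrm{Re}\,q^*g)^2\le2\|g\|^2$.
Finally, this increment has zero compression to $(\cD^+)^\perp$, while all later increments are supported on $(\cD^+)^\perp$.
\end{proof}

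\medskip
\noindent\textbf{Algorithm 1} (answer to a request $(c,v)$, given the current model $(\cD,H)$).
\begin{enumerate}
\item \emph{Remove the known part.}
Find $x_0\in\cD$ minimizing the norm of $r_0=v-H(c)x_0$.
If $r_0=0$, answer $x_0,H_1x_0,\ldots,H_mx_0$ and stop.
\item \emph{Refine in a temporary model.}
Set $(\cD',H')=(\cD,H)$, $x'=x_0$ and $r=r_0$.
While $\|r\|>\rho^\ell\|r_0\|$, do the following.
Obtain $z$ from (F3).
If $z\notin\cD'$, apply (F2), for each $j$, to the component of $z$ orthogonal to $\cD'$, project the results onto $(\cD')^\perp$, and extend $(\cD',H')$ by these vectors.
Replace $x'$ by $x'+z$ and then $r$ by $v-H'(c)x'$.
\item \emph{Solve a completed problem.}
Set $H_j''=H_j'+G_j$, with $G_j$ given by Lemma \ref{lemma:complete} for the model $(\cD',H')$.
Solve $H''(c)x=v$ for $x\in\cW$.
\item \emph{Keep one direction.}
Use (F4) to append $m$ columns, forming a matrix $W_{\rm new}$.
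Let $\Pi$ be the orthogonal projector of $\C^m$ onto the complement of $(c_1,\ldots,c_m)^T$.
With $\Pp$ the projector onto $\cD^\perp$, set
\[
q=\Pp x\quad\mbox{and}\quad g_j=\Pp H_j''q+\tau W_{\rm new}\Pi e_j,
\]
where $\tau$ is a power of two with $\epsilon\|q\|/2\le\tau\le\epsilon\|q\|$.
Discard the temporary model.
\item \emph{Round and answer.}
Round the coordinates of $q,g_1,\ldots,g_m$ to a binary grid, changing each vector by at most $\delta\|q\|/(14\kappa)$.
If $\delta=0$, do not round.
Apply $\Pp$ to the results to obtain $q^\circ,g_1^\circ,\ldots,g_m^\circ$.
The new model $(\cD^\circ,H^\circ)$ is the extension of $(\cD,H)$ by $(q^\circ,g^\circ)$.
Answer $x^\circ=Px+q^\circ$ and $y_j=H_j^\circ x^\circ$.
\end{enumerate}

The term with $\tau$ is not needed for Theorem \ref{thm:main}.
It prevents the answers from being extremely close to linearly dependent, which is used in Section \ref{sec:precision}.

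The compression of $H'(c)$ to $\cD'$ may be singular, so Step 3 cannot be a Galerkin solve.
However, the trailing blocks of a model are free.
Lemma \ref{lemma:complete} fills them with Hermitian matrices so that the small problem is well conditioned.
These matrices need not resemble the true trailing blocks of the $A_j$.

\begin{lemma}\label{lemma:complete}
Let $(\cD,H)$ be a model with error at most $\eta$, and let $\kappa(c)\le\kappa$.
There are Hermitian matrices $G_j$, supported on $\mathcal{E}:=\cW\cap\cD^\perp$, with $\|G_j\|\le24mN$, such that the restriction of $H(c)+\sum_{j=1}^mc_jG_j$ to $\cW$ has an inverse of norm at most $600N\kappa^2$.
\end{lemma}
\begin{proof}
Let $\nu=\dim\mathcal{E}$.
If $\nu=0$, the claim follows from \eqref{eq:two-sided}.
Let $c_{j_0}$ have the largest modulus among $c_1,\ldots,c_m$.
If $|c_{j_0}|\le|c_0|/(7m)$, then $\sum_{j\ge1}|c_j|\le1/8$.
In that case $H(c)$ is bounded below by $7/8-3/8=1/2$, and we take all $G_j=0$.
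Otherwise, $|c_{j_0}|\ge1/(8m)$.
Let $B$ be the restriction of $(|c_{j_0}|/c_{j_0})H(c)$ to $\cW$, and let $\chi=2\kappa$.
We will find a Hermitian $G$, supported on $\mathcal{E}$, with $\|G\|\le3N$ and $\|(B+G)^{-1}\|\le141N\chi^2$.
It then suffices to take $G_{j_0}=G/|c_{j_0}|$ and all other $G_j=0$.

By the bound on $H(c)^*$ in \eqref{eq:two-sided}, the map $PB:\cW\to\cD$ has a right inverse of norm at most $\chi$.
Its kernel $\mathcal{N}$ has dimension $\nu$, and $B\mathcal{N}\subseteq\mathcal{E}$.
Since $\|B\|\le3$, we have $\|Px\|\le\chi\|BPx\|\le\chi(\|Bx\|+3\|\Pp x\|)$, and so
\begin{equation}\label{eq:graph}
\|x\|\le5\chi\left(\|Bx\|^2+\|\Pp x\|^2\right)^{1/2}.
\end{equation}
Choose a basis $Z$ of $\mathcal{N}$ that is orthonormal for the norm $(\|Bx\|^2+\|\Pp x\|^2)^{1/2}$.
Let $X,Y\in\C^{\nu\times\nu}$ represent $\Pp Z$ and $BZ$ in an orthonormal basis of $\mathcal{E}$.
Then $X^*X+Y^*Y=I$, and $(B+G)Z$ is represented by $Y+GX$.

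Take approximate polar decompositions, that is, unitary matrices $U_\pm$ and positive semidefinite matrices $S_\pm$ with $\|Y\pm\ii X-U_\pm S_\pm\|\le1/20$.
All singular values of $\left[\begin{smallmatrix}Y+\ii X\\ Y-\ii X\end{smallmatrix}\right]$ equal $\sqrt2$.
Hence, the eigenvalues of $S_+^2+S_-^2$ lie between $2(0.95)^2$ and $2(1.05)^2$, and
\[
S_++S_-\succeq\frac{S_+^2+S_-^2}{1.05\sqrt2}\succeq0.85\sqrt2\,I.
\]
Choose $\varphi\in[-\pi/2,\pi/2]$ such that no eigenvalue of $U=-e^{\ii\varphi}U_+U_-^*$ has its argument in $(-1/\nu,1/\nu)$.
This is possible because the excluded values of $\varphi$ have measure at most $2$.
The Cayley transform $G_*=\ii(I-U)^{-1}(I+U)$ is Hermitian, and $\|G_*\|\le\cot(1/(2\nu))\le2\nu$.
Furthermore,
\[
(I-U)(Y+G_*X)=(Y+\ii X)-U(Y-\ii X),
\]
which lies within $0.1$ of $U_+(S_++e^{\ii\varphi}S_-)$.
The Hermitian part of $e^{-\ii\varphi/2}(S_++e^{\ii\varphi}S_-)$ is $\cos(\varphi/2)(S_++S_-)\succeq0.85I$.
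Since $\|I-U\|\le2$, we obtain $\sigma_\nu(Y+G_*X)\ge3/8$.

Let $G$ be any Hermitian matrix on $\mathcal{E}$ within $1/8$ of $G_*$.
Then $\|G\|\le3N$ and $\sigma_\nu(Y+GX)\ge1/4$.
By \eqref{eq:graph}, $B+G$ maps $\mathcal{N}$ onto $\mathcal{E}$ with an inverse of norm at most $20\chi$.
Given a unit vector $f\in\cW$, choose $x_1$ with $PBx_1=Pf$ and $\|x_1\|\le\chi$.
The remainder $f-(B+G)x_1$ lies in $\mathcal{E}$ and has norm at most $7N\chi$.
It therefore equals $(B+G)x_2$ for some $x_2$ with $\|x_2\|\le140N\chi^2$.
Thus $(B+G)(x_1+x_2)=f$ and $\|x_1+x_2\|\le141N\chi^2$.
\end{proof}

Lemma \ref{lemma:close} shows that the artificial blocks $G_j$ have almost no effect on the direction that is kept.
The reason is that, after Step 1, this direction cannot be short compared with $r_0$.

\begin{lemma}\label{lemma:close}
Suppose that the squared error of $(\cD,H)$ is at most $\eta^2-2\ell\epsilon^2$, that $\kappa(c)\le\kappa$, and that $r_0\neq0$.
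Then, the loop in Step 2 is executed at most $\ell$ times.
The vectors in Step 4 satisfy $q\ne0$, $q^*g_j\in\mathbb{R}$, and
\begin{equation}\label{eq:fresh}
\|g_j-\Pp A_jq\|\le3\sqrt{\ell}\,\epsilon\,\|q\|.
\end{equation}
The extension $(\cD^+,H^+)$ of $(\cD,H)$ by $(q,g)$ satisfies $H^+(c)x=v$.
\end{lemma}
\begin{proof}
Each extension in Step 2 has $\theta=\epsilon$.
By Lemma \ref{lemma:extend}, during the first $\ell$ passes the temporary model has error at most $\eta$, and
\begin{equation}\label{eq:temp}
\|\Delta_j'-\Delta_j\|_F\le\sqrt{2\ell}\,\epsilon.
\end{equation}
An extension does not change $H'(c)x'$, because $x'\in\cD'$.
So one pass replaces $r$ by $r-H'(c)z$, with $z$ in the updated subspace $\cD'$.
From (F3) we have $\|z\|\le2\kappa\|r\|$, and hence
\[
\|r-H'(c)z\|\le\|r-A(c)z\|+\eta\|z\|\le(\rho/2+2\kappa\eta)\|r\|\le\rho\|r\|.
\]
This proves that at most $\ell$ passes are made.

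After the loop, let $q'=\Pp x'$, which lies in $\cD'$.
The minimality of $r_0$ and \eqref{eq:two-sided} give
\[
\|r_0\|\le\|v-H(c)Px'\|=\|r+H'(c)q'\|\le\rho^\ell\|r_0\|+\tfrac98\|q'\|,
\]
so that $\|r_0\|\le2\|q'\|$.
The matrices $G_j$ vanish on $\cD'$, and thus $H''(c)(x-x')=r$.
From Lemma \ref{lemma:complete} and \eqref{eq:hyp}, we obtain
\begin{equation}\label{eq:qq}
\|q-q'\|\le\|x-x'\|\le1200N\kappa^2\rho^\ell\|q'\|\le\frac{\epsilon}{80mN}\|q'\|.
\end{equation}
In particular, $q\ne0$.
Since $q'\in\cD'\cap\cD^\perp$, \eqref{eq:model} yields
\[
\Pp(H_j''-A_j)q'=\Pp\Delta_j'q'=\Pp(\Delta_j'-\Delta_j)q'.
\]
Notice that the old error $\Delta_j$ has dropped out.
Using \eqref{eq:temp}, \eqref{eq:qq} and $\|H_j''-A_j\|\le28mN$, we get
\[
\|\Pp(H_j''-A_j)q\|\le(\sqrt{2\ell}+0.35)\,\epsilon\|q'\|\le2\sqrt\ell\,\epsilon\|q\|.
\]
The term with $\tau$ adds at most $\epsilon\|q\|$, which proves \eqref{eq:fresh}.

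Since $W_{\rm new}^*q=0$, the number $q^*g_j=q^*H_j''q$ is real.
The Hermitian matrices $H_j''$ and $H_j$ agree on $\cD$, so $PH_j''q=PH_jq=H_jq$.
By \eqref{eq:action}, $H_j^+q=H_j''q+\tau W_{\rm new}\Pi e_j$.
Also, $H_j^+Px=H_j''Px$.
As $\sum_{j=1}^mc_j\Pi e_j=0$, we conclude that $H^+(c)x=H''(c)x=v$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We show by induction that the squared error of the model after $i$ requests is at most $32i\ell\epsilon^2$, which is less than $\eta^2$.
If the algorithm stops in Step 1, the model is unchanged and the answer has zero residual.
Otherwise, Lemma \ref{lemma:close} applies.
Put $\delta'=\delta/(14\kappa)\le\epsilon/14$.
The vectors $q^\circ$ and $g_j^\circ$ lie within $\delta'\|q\|$ of $q$ and $g_j$, so
\[
\|g_j^\circ-\Pp A_jq^\circ\|\le(3\sqrt\ell\,\epsilon+2\delta')\|q\|\le4\sqrt\ell\,\epsilon\|q^\circ\|.
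\]
By Lemma \ref{lemma:extend}, the squared error grows by at most $32\ell\epsilon^2$.
The same is true for the unrounded extension $(\cD^+,H^+)$.
This completes the induction.

Next, we bound the residual.
Since $q^*g_j$ is real and $\|g_j\|\le2\|q^\circ\|$, we have $|\mathrm{Im}((q^\circ)^*g_j^\circ)|\le3\delta'\|q\|\|q^\circ\|$.
Then, \eqref{eq:action} and $\|H_j\|\le3$ give
\begin{equation}\label{eq:rounding}
\|H_j^\circ x^\circ-H_j^+x\|=\|H_j^\circ q^\circ-H_j^+q\|\le7\delta'\|q\|.
\end{equation}
We also have $\|x^\circ-x\|\le\delta'\|q\|$.
Applying \eqref{eq:two-sided} to $H^+(c)x=v$ gives $\|q\|\le\|x\|\le2\kappa\|v\|$.
Therefore, $\|H^\circ(c)x^\circ-v\|\le14\kappa\delta'\|v\|=\delta\|v\|$.

Let $\wA_j$ be the lift of the last model.
It satisfies \eqref{eq:backward}.
Each answered solution lies in the subspace of the model in force when the answer is given, and later extensions do not alter the matrices on that subspace.
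Hence, \eqref{eq:answers} follows from \eqref{eq:model}, and part (i) is proved.

A request uses at most $\ell$ solves, $m\ell$ products and $m$ calls to (F4).
This gives part (ii).

For part (iii), notice that $J_q(g)$ is unchanged when $q$ and $g$ are multiplied by the same positive number.
The model is therefore determined by the rounded vectors of Step 5, scaled to have integer coordinates with $O(\log(N/\delta))$ bits.
Here we have used $\kappa\le1/\epsilon\le1/\delta$.
Every projector $P$ is the projector onto the span of some of these vectors, so the projectors and the $H_j$ are rational matrices of polynomial length.
The same holds for the temporary model, which also involves the short vectors returned by the first level.
Apart from the construction of $G_j$, the algorithm only forms products and solves linear systems with these matrices and with the request.
This takes polynomial time in rational arithmetic.
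In Lemma \ref{lemma:complete}, the two bases are obtained by rational Gram--Schmidt orthogonalization followed by normalization.
The tolerances in that proof allow the normalizations, the polar factors and the eigenvalues of $U$ to be computed to an accuracy of $N^{-O(1)}$, and they allow $G_{j_0}$ to be chosen rational.
This also takes polynomial time.
\end{proof}

\section{The precision of the second level in computing moment--matching subspaces}\label{sec:precision}

When $\delta>0$, the answers in Theorem \ref{thm:main} are accurate but not exact.
In this section, we show that a moderate number of bits nevertheless gives exact backward stability for the subspaces used in projection methods.
We then show that, in general, this number of bits is necessary.

Let $T(\lambda)=\sum_{j=1}^mf_j(\lambda)A_j$, where the $f_j$ are analytic functions of one or several variables.
If the identity occurs in $T$, we now count it among the $A_j$, so that it is perturbed like the other coefficients.
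Choose $k$ Taylor coefficients, or \emph{moments}, of $T(\lambda)^{-1}b$ at one or several points where $T$ is nonsingular.
At each point, we require the set of multi--indices to be closed under lowering an index, and we order it by degree.
By the product rule, the matrix $X\in\C^{n\times k}$ of these moments solves
\begin{equation}\label{eq:moments}
\sum_{j=1}^mA_jXF_j=b\beta^T,
\end{equation}
where $\beta\in\C^k$, and the $F_j\in\C^{k\times k}$ are upper triangular matrices of Taylor coefficients of the $f_j$.
The \emph{moment--matching subspace} is $\mathrm{span}\{X\}$; see \cite{BG} for its role in model reduction.
For $T(\lambda)=M+\lambda D+\lambda^2K$ and the point $0$, we recover \eqref{eq:recurrence} with $r_{-1}=0$.

We allow arbitrary upper triangular $F_j$ in \eqref{eq:moments}.
Without changing the subspace, we assume $\|b\|=1$, $\|\beta\|\le1$ and $\sum_j\|F_j\|\le1$.
The $i$th column of $X$ is found by a solve with $A(c^{(i)})$, where $c^{(i)}=(0,F_1(i,i),\ldots,F_m(i,i))$.

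We need a measure of nondegeneracy that involves only the scalar data.
For $0\le i<k$, let
\[
K_i=\begin{bmatrix}
-\beta(1{:}i)^T&0&-\beta_{i+1}\\
F_1(1{:}i,1{:}i)&c_1^{(i+1)}I_i&F_1(1{:}i,i+1)\\
\vdots&\vdots&\vdots\\
F_m(1{:}i,1{:}i)&c_m^{(i+1)}I_i&F_m(1{:}i,i+1)
\end{bmatrix}\in\C^{(1+mi)\times(2i+1)}.
\]
We assume that we are given a number $\gamma$ with
\begin{equation}\label{eq:gamma}
0<\gamma\le\min\{\sigma_{2i+1}(K_i),\|c^{(i+1)}\|_1\},\qquad i=0,\ldots,k-1.
\end{equation}
To interpret this condition, let $X=[x_1,\ldots,x_k]$ be any matrix, and let $R=\sum_jA_jXF_j-b\beta^T$.
Write $X_i$ and $R_i$ for the first $i$ columns, and put $V_i=[b,A_1X_i,\ldots,A_mX_i]$.
Then,
\begin{equation}\label{eq:VK}
V_iK_i=A(c^{(i+1)})\,[\,0,\;X_i,\;-x_{i+1}\,]+[\,R_i,\;0,\;Re_{i+1}\,].
\end{equation}
The first $i$ columns of $K_i$ are independent, because the $F_j$ are triangular and no $c^{(l)}$ vanishes.
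Taking $R=0$ in \eqref{eq:VK}, we see that $K_i$ has full column rank if the moments are independent.
So a positive $\gamma$ exists as soon as the $k$ moments are independent for \emph{some} choice of matrices and vector.
We do not assume that they are independent for the given data.

\begin{theorem}\label{thm:moments}
Let $A_1,\ldots,A_m$ be Hermitian matrices of norm at most one.
Assume {\rm(F1)--(F4)}, \eqref{eq:hyp} with $s=1$, \eqref{eq:gamma}, and $\kappa(c^{(i)})\le\kappa/2$ for all $i$.
Let
\[
\omega=\frac{\gamma\epsilon}{60\sqrt m}\quad\mbox{and}\quad\delta=\omega^{3k+2}.
\]
Then, $k$ requests to Algorithm 1 and $k$ exports produce a floating point matrix $Q\in\C^{n\times k}$, with $\|Q^*Q-I\|\le\eta$, such that $\mathrm{span}\{Q\}$ is exactly the moment--matching subspace for the same $F_j$ and $\beta$, for Hermitian matrices $A_j+\Delta A_j$, and for a vector $b+\Delta b$, where
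\[
\|\Delta A_j\|\le2\eta\quad\mbox{and}\quad\|\Delta b\|\le\eta.
\]
The scalar data are read, and the vectors that define the model are stored, with $O(k\log(m/(\gamma\epsilon)))$ bits per entry.
The bit cost of the second level is polynomial in this number and in $N$.
\end{theorem}

By \eqref{eq:split}, the theorem gives a relative backward error of at most $4\eta$ for each non--Hermitian coefficient.
Notice that $\gamma$ affects only the precision of the second level.

The procedure is the plain moment recurrence.
We import $b$ as $\widetilde b$.
We choose rational upper triangular matrices $\widehat F_j$ and a rational vector $\widehat\beta$, with $\sum_j\|\widehat F_j-F_j\|\le\delta$ and $\|\widehat\beta-\beta\|\le\delta$, and we define $\widehat c^{\,(i)}$ from the $\widehat F_j$.
For $i=1,\ldots,k$, the earlier answers provide the vector
\[
\widehat\beta_i\widetilde b-\sum_{j=1}^m\sum_{l<i}\widehat F_j(l,i)\,\wA_jx_l.
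\]
We round its coordinates, with a total error of at most $\delta$, to obtain $v_i$, and we let $x_i$ be the solution returned for the request $(\widehat c^{\,(i)},v_i)$.
Finally, $Q$ is the export of an orthonormal basis of $\mathrm{span}\{x_1,\ldots,x_k\}$.

From now on, $X$ denotes this computed matrix, and $R$ and $V_i$ are formed with $\wA_j$ and $\widetilde b$.
Lemma \ref{lemma:forward} compares $X$ with the exact solution $\widetilde X$ of \eqref{eq:moments} for $\wA_j$ and $\widetilde b$.

\begin{lemma}\label{lemma:forward}
Under the hypotheses of Theorem \ref{thm:moments}, the requests satisfy $\kappa(\widehat c^{\,(i)})\le\kappa$, and
\[
\|X\|\le\omega^{-k},\qquad\|R\|\le\omega^{2k+1},\qquad\|X-\widetilde X\|\le\omega^{k+1}.
\]
\end{lemma}
\begin{proof}
We have $\gamma\le1$ and, from \eqref{eq:hyp}, $\kappa\sqrt k\le1/(48\epsilon)$.
Write $c=c^{(i)}$ and $\widehat c=\widehat c^{\,(i)}$.
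Then $\|\widehat c-c\|_1\le\delta\le\|c\|_1/(48\kappa)$, so that
\[
\sigma_n(A(\widehat c))\ge2\|c\|_1/\kappa-\delta\ge\|\widehat c\|_1/\kappa.
\]
Hence, Theorem \ref{thm:main} applies, and both $\wA(c)$ and $\wA(\widehat c)$ have inverses of norm at most $4\kappa/\gamma$.
Since $\|v_i\|\le4(1+\|X_{i-1}\|)$, we obtain
\[
1+\|X_i\|\le(1+32\kappa/\gamma)(1+\|X_{i-1}\|)\le\omega^{-1}(1+\|X_{i-1}\|),
\]
and thus $1+\|X\|\le\omega^{-k}$.
Each column of the residual for the rounded data has norm at most $\delta\|v_i\|+\delta\le5\delta\omega^{-k}$.
Returning to the exact scalar data changes the residual by at most $2\delta\omega^{-k}$.
Therefore, $\|R\|\le7\sqrt k\,\delta\omega^{-k}\le\omega^{2k+1}$.

The matrix $E=X-\widetilde X$ solves $\sum_j\wA_jEF_j=R$.
Forward substitution gives
\[
\|R\|+\|E_i\|\le(1+8\kappa/\gamma)(\|R\|+\|E_{i-1}\|)
\]
for its leading columns $E_i$, and so $\|E\|\le\omega^{-k}\|R\|$.
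\end{proof}

Lemma \ref{lemma:rank} is the reason for the term with $\tau$ in Algorithm 1.

\begin{lemma}\label{lemma:rank}
Under the hypotheses of Theorem \ref{thm:moments}, we have $\sigma_k(X)\ge\omega^k$.
\end{lemma}
\begin{proof}
Let $d_i=1+(m-1)i$.
We prove by induction that, after $i$ requests,
\[
\cD=\mathrm{span}\{X_i\}\quad\mbox{and}\quad\sigma_{d_i}(V_i)\ge\omega^i/2.
\]
This is clear for $i=0$.
Assume it for some $i<k$.
The matrix $V_i$ has $d_i+i$ columns, so it is bounded below by $\omega^i/2$ on a subspace of codimension $i$.
The preimage of this subspace under $K_i$ has dimension at least $i+1$.
Hence, $\sigma_{i+1}(V_iK_i)\ge\gamma\omega^i/2$.
From \eqref{eq:VK}, Lemma \ref{lemma:forward} and $\|\wA(c^{(i+1)})\|\le2$, we get
\begin{equation}\label{eq:t}
\sigma_{i+1}(X_{i+1})\ge\tfrac12\left(\gamma\omega^i/2-\omega^{2k+1}\right)\ge\gamma\omega^i/8=:t.
\end{equation}
In particular, $x_{i+1}\notin\cD$.
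So the algorithm did not stop in Step 1, and the subspace of the new model is $\mathrm{span}\{X_{i+1}\}$.

Let $q^\circ$, $W_{\rm new}$ and $\Pi$ belong to this request, and put $\Psi=[\wA_1q^\circ,\ldots,\wA_mq^\circ]/\|q^\circ\|$.
Let $Y$ contain the $d_i$ leading left singular vectors of $V_i$.
By \eqref{eq:t}, $q^\circ/\|q^\circ\|=X_{i+1}a$ with $\|a\|\le1/t$.
Also, $Y$ is $V_i$ times a matrix of norm at most $2\omega^{-i}\le1/t$.
Therefore,
\begin{equation}\label{eq:YPsi}
[Y,\Psi]=V_{i+1}L\quad\mbox{for some }L\mbox{ with }\|L\|\le\sqrt2/t.
\end{equation}
The columns of $V_i$ were in $\cW$ before the request, so $W_{\rm new}^*Y=0$.
Moreover, $W_{\rm new}^*H_j^+q=\tau\Pi e_j$.
By \eqref{eq:rounding}, every $z_2$ in the $(m-1)$--dimensional range of $\Pi$ satisfies
\[
\|W_{\rm new}^*\Psi z_2\|\ge\left(\frac\epsilon2-\sqrt m\,\delta\right)\frac{\|q\|}{\|q^\circ\|}\,\|z_2\|\ge\frac\epsilon4\|z_2\|.
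\]
For such $z_2$ and any $z_1$, let $w=Yz_1+\Psi z_2$.
Then $\|z_2\|\le4\|w\|/\epsilon$ and, since $\|\Psi\|\le2\sqrt m$, also $\|z_1\|\le9\sqrt m\|w\|/\epsilon$.
It follows that $\sigma_{d_{i+1}}([Y,\Psi])\ge\epsilon/(10\sqrt m)$.
With \eqref{eq:YPsi}, this gives
\[
\sigma_{d_{i+1}}(V_{i+1})\ge\frac{\epsilon t}{10\sqrt{2m}}\ge\frac{\omega^{i+1}}2,
\]
which completes the induction.
The lemma follows from \eqref{eq:t} with $i=k-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
Let $XC$ be the orthonormal basis that is exported.
By Lemma \ref{lemma:rank}, $\|C\|\le\omega^{-k}$.
By (F1), $\|Q-XC\|\le\sqrt k\,\epsilon\le\eta/6$, which gives the bound on $Q^*Q-I$.
By Lemma \ref{lemma:forward}, $\|Q-\widetilde XC\|\le\sqrt k\,\epsilon+\omega\le\eta/3$.
Thus, the matrix
\[
S=I+(\widetilde XC-Q)Q^\dagger
\]
satisfies $SQ=\widetilde XC$ and $\|S-I\|\le0.35\eta$.
Define
\[
A_j+\Delta A_j=S^*\wA_jS\quad\mbox{and}\quad b+\Delta b=S^*\widetilde b.
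\]
These matrices are Hermitian.
The solution of \eqref{eq:moments} for the new data is $S^{-1}\widetilde X=QC^{-1}$, whose column space is $\mathrm{span}\{Q\}$.
Since $\eta\le1/8$, we have $\|\Delta A_j\|\le(1+0.35\eta)^2(1+\eta)-1\le2\eta$ and $\|\Delta b\|\le\epsilon+0.35\eta(1+\epsilon)\le\eta$.
By Lemma \ref{lemma:forward}, the entries of the requests have $O(\log(N/\delta))$ bits.
We may take $\ell$ to be the smallest integer for which \eqref{eq:hyp} holds, and then $\log N=O(\log(m/\epsilon))$.
The statements on precision and cost follow from Theorem \ref{thm:main}(iii) and its proof.
\end{proof}

One might hope that a better algorithm could work with scalar data rounded to a fixed multiple of the working precision.
Theorem \ref{thm:lower} rules this out for general $T(\lambda)$, even if the matrices are known exactly and the perturbations need not be Hermitian.
We say that a subspace has \emph{backward error at most $\theta$} if it is the span of the first $k$ moments at $0$ after relative perturbations of size at most $\theta$ in each coefficient matrix and in $b$.

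\begin{theorem}\label{thm:lower}
Let $n>k\ge3$, $0<\theta\le1/(120k^{3/2})$ and $h=60k^{3/2}\theta$.
Let $\phi(\lambda)=\lambda+\lambda^{k-1}$.
There are matrices $M_1,M_2,M_3\in\C^{n\times n}$ and a vector $b$ such that, for
\[
T_\zeta(\lambda)=M_1-\phi(\lambda)M_2-\left(\phi(\lambda)+\zeta\lambda^{k-1}\right)M_3,
\]
no subspace has backward error at most $\theta$ for both $\zeta=0$ and $\zeta=4h^{k-1}$.
Hence, an algorithm that guarantees backward error $\theta$ needs the Taylor coefficients of the scalar functions to $(k-1)\log_2(1/h)-O(1)$ bits.
\end{theorem}
\begin{proof}
Let $L=\sum_{i=1}^{k-1}e_{i+1}e_i^T$, and take
\[
M_1=I,\qquad M_3=e_{k+1}e_1^T,\qquad M_2=I+hL-M_3,\qquad b=e_1.
\]
Consider any relative perturbations $\widetilde M_l$ and $\widetilde b$ of size at most $\theta$, and set
\[
C=\widetilde M_1^{-1}(\widetilde M_2+\widetilde M_3),\qquad x_0=\widetilde M_1^{-1}\widetilde b,\qquad w=\widetilde M_1^{-1}\widetilde M_3x_0.
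\]
Since $h\le1/2$ and $\|M_2\|\le5/2$, we have
\[
\|C-I-hL\|\le6\theta,\qquad\|x_0-e_1\|\le3\theta,\qquad\|w-e_{k+1}\|\le6\theta\le0.01.
\]
By the Neumann series, the moments of the perturbed problem are $C^ix_0$, for $0\le i\le k-2$, and $C^{k-1}x_0+Cx_0+\zeta w$.
With $z_i=h^{-i}(C-I)^ix_0$, their span is
\[
\mathrm{span}\{z_0,\ldots,z_{k-2},\;h^{k-1}z_{k-1}+\zeta w\}.
\]
Let $\xi=6\theta/h=1/(10k^{3/2})$.
Then $\|h^{-1}(C-I)-L\|\le\xi$ and $\|x_0-e_1\|\le\xi$.
Hence, for $i<k$,
\[
\|z_i-e_{i+1}\|\le(1+\xi)^k-1\le0.11/\sqrt k,
\]
and so $[z_0,\ldots,z_{k-1}]$ lies within $0.11$ of $[e_1,\ldots,e_k]$.

If $\zeta=0$, every vector $z$ in the span satisfies $|e_{k+1}^Tz|\le(0.11/0.89)\|z\|\le\|z\|/8$.
If $\zeta=4h^{k-1}$, the span contains $z=w+z_{k-1}/4$.
This vector lies within $0.3$ of $e_{k+1}$, so $|e_{k+1}^Tz|>\|z\|/2$.
Both conclusions hold for all admissible perturbations, and no subspace satisfies both.
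Finally, the two problems differ only in one scalar coefficient, which is $-1$ in the first and $-1-4h^{k-1}$ in the second.
\end{proof}

\begin{remark}
These problems are well behaved in the sense of Theorem \ref{thm:moments}.
After the splitting \eqref{eq:split}, they have $m=5$ and $\kappa(c^{(i)})=1$.
Up to factors of order one, the image of a vector $(a,a',\alpha)$ under $K_i$ contains $a_1$, $a+a'$ and $(a_2,\ldots,a_i,\alpha)$, with $\alpha$ added to the entry $a_2$ when $i=k-1$.
So $\gamma$ can be taken to be an absolute constant.
With a backward stable solver, we may take $\ell=2$ and $\theta=4\eta$.
Once $1/\epsilon$ exceeds a fixed polynomial in $k$, both theorems give $\Theta(k\log(1/\epsilon))$ bits.
\end{remark}

\section{Conclusions}

Two--level orthogonality was introduced to save memory.
We have shown that it also separates the dimension of a problem from the precision that backward stability requires.
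If the linear systems satisfy \eqref{eq:hyp} and the second level is exact, every Krylov--type method can be run with long vectors in working precision so that the run is exact for one small coefficientwise perturbation that preserves Hermitian structure.
For moment--matching subspaces with nondegenerate scalar data, the second level has polynomial cost, and the number of bits it needs has the optimal order in the worst case.

Three questions remain open.
We do not know whether the storage can be reduced to about $k$ long vectors, as in TOAR, with the same guarantee.
Nor do we know whether real data admit real perturbations when the shifts are complex.
Finally, Theorem \ref{thm:lower} does not apply to quadratic problems expanded at $0$, whose scalar data are exact, so a precision independent of $k$ may suffice for Hermitian second--order Krylov subspaces.

\begin{thebibliography}{99}

\bibitem{SOAR}
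Z.\ Bai and Y.\ Su.
\newblock SOAR: A second--order Arnoldi method for the solution of the quadratic eigenvalue problem.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 26, pp. 640--659 (2005).

\bibitem{BG}
C.\ Beattie and S.\ Gugercin.
\newblock Interpolatory projection methods for structure--preserving model reduction.
\newblock {\em Systems Control Lett.}, 58, pp. 225--232 (2009).

\bibitem{CKS}
A.\ A.\ Casulli, D.\ Kressner, and N.\ Shao.
\newblock Lanczos with compression for symmetric eigenvalue problems.
\newblock arXiv:2602.20948 (2026).

\bibitem{Chen}
T.\ Chen.
\newblock A simple stability analysis of the Lanczos algorithm in finite precision arithmetic.
\newblock arXiv:2608.21268 (2026).

\bibitem{FLD}
H.--Y.\ Fan, W.--W.\ Lin, and P.\ Van Dooren.
\newblock Normwise scaling of second order polynomial matrices.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 26, pp. 252--256 (2004).

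\bibitem{Greenbaum}
A.\ Greenbaum.
\newblock Behavior of slightly perturbed Lanczos and conjugate--gradient recurrences.
\newblock {\em Linear Algebra Appl.}, 113, pp. 7--63 (1989).

\bibitem{Higham}
N.\ J.\ Higham.
\newblock {\em Accuracy and Stability of Numerical Algorithms}.
\newblock 2nd edition, SIAM, Philadelphia, 2002.

\bibitem{KR}
D.\ Kressner and J.\ E.\ Roman.
\newblock Memory--efficient Arnoldi algorithms for linearizations of matrix polynomials in Chebyshev basis.
\newblock {\em Numer. Linear Algebra Appl.}, 21, pp. 569--588 (2014).

\bibitem{TOAR}
D.\ Lu, Y.\ Su, and Z.\ Bai.
\newblock Stability analysis of the two--level orthogonal Arnoldi procedure.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 37, pp. 195--214 (2016).

\bibitem{LS}
K.\ Lund and M.\ Schweitzer.
\newblock On the stability of basis construction in extended Krylov subspace methods.
\newblock arXiv:2610.21603 (2026).

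\bibitem{MP}
K.\ Meerbergen and J.\ P\'erez.
\newblock Mixed forward--backward stability of the two--level orthogonal Arnoldi method for quadratic problems.
\newblock {\em Linear Algebra Appl.}, 553, pp. 1--15 (2018); arXiv:1707.00930.

\bibitem{Moler}
C.\ B.\ Moler.
\newblock Iterative refinement in floating point.
\newblock {\em J. ACM}, 14, pp. 316--321 (1967).

\bibitem{Ruhe}
A.\ Ruhe.
\newblock Rational Krylov: A practical algorithm for large sparse nonsymmetric matrix pencils.
\newblock {\em SIAM J. Sci. Comput.}, 19, pp. 1535--1551 (1998).

\bibitem{ST}
C.\ Schr\"oder and L.\ Taslaman.
\newblock Backward error analysis of the shift--and--invert Arnoldi algorithm.
\newblock {\em Numer. Math.}, 133, pp. 819--843 (2016); MIMS EPrint 2014.53.

\bibitem{SER}
M.\ Simchowitz, A.\ El Alaoui, and B.\ Recht.
\newblock Tight query complexity lower bounds for PCA via finite sample deformed Wigner law.
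\newblock In {\em Proceedings of the 50th ACM Symposium on Theory of Computing} (2018).

\bibitem{Stewart}
G.\ W.\ Stewart.
\newblock Backward error bounds for approximate Krylov subspaces.
\newblock {\em Linear Algebra Appl.}, 340, pp. 81--86 (2002).

\bibitem{CORK}
R.\ Van Beeumen, K.\ Meerbergen, and W.\ Michiels.
\newblock Compact rational Krylov methods for nonlinear eigenvalue problems.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 36, pp. 820--838 (2015).

\bibitem{Walker}
H.\ F.\ Walker.
\newblock Implementation of the GMRES method using Householder transformations.
\newblock {\em SIAM J. Sci. Statist. Comput.}, 9, pp. 152--163 (1988).

\bibitem{delay}
Y.\ Zhang and Y.\ Su.
\newblock A memory--efficient model order reduction for time--delay systems.
\newblock {\em BIT Numer. Math.}, 53, pp. 1047--1073 (2013).

\end{thebibliography}
\end{document}
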